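# The Price of Few Release Times in Heavily Loaded Evacuation Networks with Deterministic Demand

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much delay is added when an evacuation is ordered in $k$ stages instead of being metered continuously. The setting is the Generalized Bathtub Model with deterministic demand and bounded trip lengths, in the limit where demand far exceeds the critical accumulation. The delay ratios we obtain are exact for a network that flows freely up to capacity and then stays at capacity. They are lower bounds for every other non-increasing speed–density relationship that attains a maximum flow.

We find an optimal $k$-stage policy explicitly, up to the choice of stage sizes. Its stages decrease in size and do not overlap in time, but consecutive stages share a band of trip lengths. Its ratio to the unrestricted optimum is at least $1+1/k$ for every trip-length distribution. A non-decreasing hazard rate limits the ratio to $1+\pi/(2k)$, and the constant $\pi/2$ is best possible. For uniformly populated convex zones with $m\to\infty$ exits, the worst ratio is
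$$2-(1+o(1))\,\frac{\ln\big(1+2\tanh(\theta/2)\big)}{\theta},\qquad \theta=\frac{2\ln m}{5(k-1)}.$$
In this regime the single-switch rule, which Hammerl et al. (2025) state to be optimal, adds at least 50% to the delay. The worst convex zones require a number of stages that grows logarithmically with the number of exits.

*Keywords*: Evacuation, Staged Departure, Generalized Bathtub Model, Lower Bounds, Hazard Rate

## 1 Introduction

An authority that evacuates a city can announce only a few departure times. Staging is an established remedy for evacuation congestion [1, 2], so planners need to know how much of the benefit of perfect metering a few announcements can deliver.

Reservoir models suit this question because they replace the road network by one relationship between accumulation and speed. Daganzo [3] used such a model to justify holding accumulation at its critical value. Fosgerau [4] and Jin [5] allowed trips of different lengths, which leads to the Generalized Bathtub Model. Socially optimal departures have been studied for identical trips by Arnott and Kilani [6] and, in a discrete model, by Ravner and Nazarathy [7].

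Hammerl, Jin, Seshadri, Rasmussen and Nielsen [8] apply the Generalized Bathtub Model to evacuation. Their Proposition 3 states that two release times are optimal when trip lengths have a non-decreasing hazard rate (IFR). Trips below a distance threshold leave at once, and all others leave at a single switch time. Their Proposition 4 states that uniformly populated convex zones are always IFR.

A network at capacity resembles a processor-sharing server. For such a server, shortest-first is optimal [9], and serving everyone at once loses at most a factor of two [10], which is proved by accounting for delay pair by pair. We use the same accounting. Related limits on coarse control arise for step tolls at a bottleneck [11], queues with few priority levels [12], and jobs packed into bags [13]. None of these models lets the planner choose both the membership and the timing of groups that slow each other down.

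This paper makes three contributions. All concern deterministic demand in the heavy-load limit. They are exact for a network without a capacity drop, and the lower bounds on delay ratios hold for all the diagrams of Section 2.

First, we solve the $k$-stage problem among all assignments of vehicles to stages and all release times. For trip lengths without atoms and $k\ge2$, no policy based on distance thresholds is optimal.

Second, we show that $k$ stages always lose a factor of at least $1+1/k$. The IFR property does not make a single switch optimal. It keeps the excess within a factor $\pi/2$ of this universal minimum.

Finally, we determine the asymptotically exact worst case over convex zones with $m$ exits. For fixed $k$ it tends to $2$ as $m$ grows, which is the ratio of no control at all. Propositions 3 and 4 of [8] therefore fail as stated, and our bounds show what can replace them.

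Section 2 sets up the model and its heavy-load limit. Section 3 proves the three results. Section 4 works through a corridor, and Section 5 concludes.

## 2 Modeling Framework

A continuum of vehicles of total mass $N$ is ready to leave at time $0$. Vehicles are indexed by a rank $p\in(0,N)$, and the trip length $x(p)\in(0,\ell]$ is non-increasing in $p$. We put $x(p)=0$ for $p\ge N$. Let $S(r)$ be the mass of trips longer than $r$, and let $X,X'$ be independent random trip lengths.

When a mass $n$ is travelling, all of it moves at speed $V(n)$. The function $V$ is non-negative and non-increasing, and the flow $nV(n)$ attains its maximum $q>0$ at a critical accumulation $n_c$. We speak of a *plateau diagram* if $V(n)=\min\{v_f,q/n\}$ for $n\le N$, with $n_c=q/v_f$. This is the trapezoidal diagram of [8] before its falling branch.

A policy assigns a release time to every vehicle and may split a rank between several times. Its delay $D$ is the integral of all arrival times, so it counts both waiting and driving. This is the cumulative delay of [8], with zero drift and volatility and a horizon long enough to clear the network. We read the queue-length cost in their Proposition 3 as this delay, as their own three-cohort example does.

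A *$k$-stage policy* uses at most $k$ release times, so the single-switch rule has two stages. A policy is *inside-out* if it never releases a trip before a shorter one. Let $D_k$ be the infimum of $D$ over $k$-stage policies and $D_\infty$ the infimum over all policies.

Following [5], let $z(t)=\int_0^tV(n(t'))\,dt'$. A vehicle $i$ released at time $t_i$ has the *mark* $s_i=z(t_i)$ and arrives when $z$ reaches $s_i+x_i$. Conversely, marks determine the accumulation as a function of $z$. If the speed stays positive, they define a policy through $dt=dz/V(n)$.

By the time $i$ arrives, vehicle $j$ has driven
$$d(i,j)=\min\{(s_i+x_i-s_j)_+,\;x_j\}.$$
Define the *work cost* $C=\iint d(i,j)\,di\,dj$, and let $C_k$ be its infimum over marks that take at most $k$ values. Put
$$I=\int_0^Np\,x(p)\,dp=\frac12\int_0^\infty S(r)^2dr=\frac{N^2}{2}\,\mathbb E\min(X,X'),\qquad R_k=\frac{C_k}{I}.$$
The ratio $R_k$ depends only on the distribution of $X$. If $g=s_j-s_i\ge0$, then
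$$d(i,j)+d(j,i)=\min(x_i,g)+2\min\{(x_i-g)_+,\;x_j\}.\tag{1}$$
This sum is always at least $\min(x_i,x_j)$. It equals $2\min(x_i,x_j)$ when $g=0$, and $x_i$ when $g\ge x_i$. Hence $C\ge I$ for every policy, and $R_1=2$.

**Proposition 1 (Heavy-load reduction).** *For every diagram,*
$$\frac{D_k}{D_\infty}\ \ge\ R_k\Big(1+\frac{2n_c}{N}\cdot\frac{\mathbb EX}{\mathbb E\min(X,X')}\Big)^{-1}.\tag{2}$$
*For plateau diagrams, $D_k/D_\infty\to R_k$ as $N/n_c\to\infty$, with $k$ and the distribution of $X$ fixed.*

*Proof.* The network produces at most $q$ units of distance per unit time. Vehicle $i$ therefore arrives no earlier than $q^{-1}\int d(i,j)\,dj$. This gives $D_k\ge C_k/q$ and $D_\infty\ge I/q$.

Next give rank $p$ the mark $\sum_{j\ge1}x(p+jn_c)$. This is shortest-first scheduling on parallel machines [9]. Ranks that are congruent modulo $n_c$ travel one after another, so $n\le n_c$ and the speed is at least $q/n_c$. Thus
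$$D_\infty\le\frac{n_c}{q}\int_0^N\Big\lceil\frac{p}{n_c}\Big\rceil x(p)\,dp\le\frac{I+n_cN\,\mathbb EX}{q},$$
which proves (2).

A gap larger than $\ell$ between consecutive marks can be shortened to $\ell$ without changing $C$. We may therefore take the marks of a $k$-stage policy in $[0,(k-1)\ell]$. On a plateau diagram $1/V(n)\le1/v_f+n/q$, so vehicle $i$ arrives by time $k\ell/v_f+q^{-1}\int d(i,j)\,dj$. Hence $D_k\le(C_k+k\ell n_cN)/q$. Since $C_k$ and $I$ are proportional to $N^2$, the limit follows. ∎

The rest of the paper studies $R_k$. Whenever the number of exits also grows, the heavy-load limit is taken first.

## 3 Solution Strategy

### 3.1 Exact Solution for $k$ Release Times

In this subsection trips of length zero are allowed. Let $P=(P_1,\dots,P_k)$ list the stage masses in order of release, and put $w_b=P_b+\dots+P_k$ and $w_{k+1}=0$.

Call $P$ *ordered* if $P_1\ge\dots\ge P_k\ge0$. For ordered $P$, the *windows*
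$$U_b=[\,w_b-P_b/2,\ w_b+P_b/2\,],\qquad b=2,\dots,k,$$
lie in $[0,N]$ and have disjoint interiors. Let $U_P$ be their union, and put $\sigma_P(p)=|U_P\cap[0,p]|$.

The policy $\pi_P$ splits every rank in $U_b$ equally between stages $b-1$ and $b$. All other ranks in $(w_{b+1},w_b)$ go to stage $b$. Each stage starts when the preceding one has arrived.

**Proposition 2 (Optimal staging).** *Some policy $\pi_P$ attains $C_k$, and*
$$C_k=2I-\max_{P\ \mathrm{ordered}}\int_0^N\sigma_P(p)\,x(p)\,dp.\tag{3}$$
*If $k\ge2$ and $x$ is strictly decreasing, no inside-out $k$-stage policy attains $C_k$.*

We prepare the proof with three lemmas. For any $P$, ordered or not, define
$$\Phi_P(y)=\sum_{b=1}^k\big(y_b^2+w_{b+1}y_b\big),\qquad B_P(a)=\min\Big\{\Phi_P(y):0\le y_b\le P_b,\ \sum_by_b=a\Big\}.$$
Let $S_b(r)$ be the mass of trips in stage $b$ that are longer than $r$. If no two stages travel at the same time, (1) gives
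$$C=\int_0^\infty\Phi_P\big(S_1(r),\dots,S_k(r)\big)\,dr.\tag{4}$$

**Lemma 1 (Overlap in time does not help).** *Every $k$-stage policy with masses $P$ satisfies $C\ge\int_0^\infty B_P(S(r))\,dr$.*

*Proof.* Let the stage marks be $s_1\le\dots\le s_k$. The right side of (1) is at least
$$\int_0^g\mathbf 1\{x_i>r\}\,dr+2\int_g^\infty\mathbf 1\{x_i>r,\ x_j>r\}\,dr.$$
Integrating over all pairs gives $C\ge\int F_r(S_1(r),\dots,S_k(r))\,dr$, where
$$F_r(y)=\sum_by_b^2+\sum_{b<c}y_b\gamma_{bc},\qquad \gamma_{bc}=\begin{cases}P_c,&s_c-s_b>r,\\ 2y_c,&s_c-s_b\le r.\end{cases}$$
Fix $r$. We show by induction on $k$ that $F_r(y)\ge B_P(\sum_by_b)$ whenever $0\le y_b\le P_b$. The case $k=1$ is an identity. The induction step shifts mass in the manner of Motzkin and Straus [14].

Let $A=\{b:s_k-s_b\le r\}$. The terms of $F_r$ with all indices in $A$ add up to $(\sum_{b\in A}y_b)^2$. Every $a\notin A$ precedes all of $A$ and has $\gamma_{ak}=P_k$. Moving mass from $b\in A\setminus\{k\}$ to $k$ therefore leaves this square and every $\gamma_{ak}$ with $a\notin A$ unchanged. It does not increase any $\gamma_{ab}$. So $F_r$ does not increase.

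Move mass until $y_k=P_k$, or until $y_b=0$ for all $b\in A\setminus\{k\}$. In both cases $y_b\gamma_{bk}\ge y_bP_k$ for every $b<k$. Hence
$$F_r(y)\ge y_k^2+P_k\sum_{b<k}y_b+F_r^{(k-1)}(y_1,\dots,y_{k-1}),$$
where $F_r^{(k-1)}$ is the same function for the first $k-1$ stages.

By induction, the last term is at least $\sum_{b<k}\big(\tilde y_b^2+(w_{b+1}-P_k)\tilde y_b\big)$ for some feasible $\tilde y$ with $\sum_{b<k}\tilde y_b=\sum_{b<k}y_b$. The right side is then at least $\Phi_P(\tilde y,y_k)$, which is at least $B_P(\sum_by_b)$. ∎

For $\lambda\ge0$, the function $\lambda\sum_by_b-\Phi_P(y)$ is maximized over $0\le y_b\le P_b$ at
$$y_b(\lambda)=\min\{(\lambda-w_{b+1})_+/2,\ P_b\}.$$
Its maximum is
$$H_P(\lambda)=\tfrac14\sum_b\big[(\lambda-w_{b+1})_+^2-(\lambda-w_{b+1}-2P_b)_+^2\big].$$
The sum $\sum_by_b(\lambda)$ rises continuously from $0$ to $N$. When it equals $a$, the vector $y(\lambda)$ attains $B_P(a)$. Consequently
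$$B_P(a)=\max_{\lambda\ge0}\{\lambda a-H_P(\lambda)\}.\tag{5}$$

**Lemma 2 (Larger stages go first).** *Sorting $P$ into non-increasing order does not increase $B_P(a)$ for any $a$.*

*Proof.* Suppose $P_b=\alpha<\beta=P_{b+1}$, and exchange these two masses. With $u=\lambda-w_{b+2}$, the change in $4H_P(\lambda)$ is
$$\varphi(u)=(u-\alpha)_+^2-(u-2\alpha)_+^2-(u-\beta)_+^2+(u-2\beta)_+^2+(u-\beta-2\alpha)_+^2-(u-2\beta-\alpha)_+^2.$$
This function is $C^1$ and vanishes outside $[\alpha,\alpha+2\beta]$. In increasing order, its breakpoints carry the signs $+,-,-,+,+,-$, because $\max(2\alpha,\beta)\le\min(2\beta,\beta+2\alpha)$.

Thus $\varphi$ is convex, then concave, then convex. It is non-negative on both convex pieces, since $\varphi=\varphi'=0$ at their outer ends. It is therefore non-negative on the concave piece too. By (5), the exchange does not increase $B_P$. Repeated exchanges sort $P$. ∎

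**Lemma 3 (Cost of $\pi_P$).** *For ordered $P$,*
$$C(\pi_P)=\int_0^\infty B_P(S(r))\,dr=\int_0^N\big(2p-\sigma_P(p)\big)\,x(p)\,dp.$$

*Proof.* As $\lambda$ grows, $y_b(\lambda)$ increases at rate $1/2$ on the interval $[w_{b+1},w_b+P_b]$. These intervals cover $[0,N+P_1]$. Those of stages $b$ and $b-1$ overlap on $[w_b,w_b+P_b]$. Because $P$ is ordered, there are no other overlaps of positive length.

Write $p=\sum_by_b(\lambda)$. At $\lambda=w_b$, all stages after $b$ are full and stage $b$ is half full, so $p=w_b-P_b/2$. The overlap therefore corresponds exactly to $p\in U_b$, where stages $b-1$ and $b$ grow equally.

It follows that $y(\lambda)$ is the way $\pi_P$ allocates the ranks in $(0,p)$. So $(S_b(r))_b$ attains $B_P(S(r))$ for every $r$, and (4) gives the first equality.

Moreover, $d\lambda/dp$ equals $1$ on $U_P$ and $2$ elsewhere. Hence $B_P'(p)=\lambda=2p-\sigma_P(p)$. The second equality follows from Fubini's theorem, since $|\{r:S(r)>p\}|=x(p)$ for almost every $p$. ∎

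*Proof of Proposition 2.* Lemmas 1–3 give (3). The maximum is attained by continuity and compactness.

Now take an inside-out policy and discard its empty stages. A single stage costs $2I$, which exceeds $C_k$ by (3). With several stages, a pair from different stages contributes at least the length of the earlier trip. So $C$ is at least the right side of (4).

When $S(r)=w_2$, the vector $(S_b(r))_b$ equals $(0,P_2,\dots,P_k)$. Moving mass from the second coordinate to the first lowers $\Phi_P$ at rate $(2P_2+w_3)-w_2=P_2>0$. By continuity, the vector also fails to minimize $\Phi_P$ when $S(r)$ is near $w_2$. Such $r$ have positive measure because $x$ is strictly decreasing. Thus $C>\int B_P(S(r))\,dr\ge C_k$. ∎

The windows have a simple explanation. The shortest trips of a stage drive while that stage is most crowded, whereas the longest trips of the preceding stage finish on nearly empty roads. Exchanging some of the two groups lowers the cost.

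### 3.2 What a Non-Decreasing Hazard Rate Guarantees

Define $\kappa=(\mathbb E\sqrt X)^2/\,\mathbb E\min(X,X')$.

**Proposition 3 (Price of $k$ stages).** *For every bounded distribution of positive trip lengths,*
$$1+\frac1k\le R_k\le\min\Big\{2,\ 1+\frac\kappa k\Big\},\qquad \lim_{k\to\infty}k\,(R_k-1)=\kappa.$$
*If the distribution is IFR, then $\kappa\le\pi/2$, and no smaller constant is valid. In the IFR case, every diagram also satisfies*
$$\frac{D_k}{D_\infty}\ge\frac{1+1/k}{1+4n_c/N}.\tag{6}$$

*Proof.* Normalize $N=1$ when computing $R_k$. By (1),
$$C-I\ \ge\ \frac12\sum_b\iint_{i,j\in\text{stage }b}\min(x_i,x_j)\,di\,dj=\frac12\int_0^\infty\sum_bS_b(r)^2\,dr.\tag{7}$$
Equality holds for inside-out policies whose stages do not overlap in time. Since $\sum_bS_b^2\ge S^2/k$, we obtain $C-I\ge I/k$.

For the upper bound, cut the ranks into $k$ intervals with equal values of $\int\sqrt x$, and release them inside-out without overlap. The inequality $\min(x_i,x_j)\le\sqrt{x_ix_j}$ gives $C-I\le(\mathbb E\sqrt X)^2/(2k)=\kappa I/k$. Also $R_k\le R_1=2$.

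For the limit, take an optimal $\pi_P$ for each $k$. We have $S_1(r)\ge(S(r)-1+P_1)_+$, and $S(r)\to1$ as $r\to0$. Since $C_k-I\to0$, inequality (7) forces $P_1\to0$. Every trip in stage $b$ has length at least $x(w_b+P_1)$. By (7) and Cauchy–Schwarz,
$$2k\,(C_k-I)\ge\Big(\sum_bP_b\sqrt{x(w_b+P_1)}\Big)^2\ge\Big(\int_{2P_1}^1\sqrt{x(p)}\,dp\Big)^2\longrightarrow(\mathbb E\sqrt X)^2.$$
Together with the upper bound, this proves the limit.

Now let $X$ be IFR. Its cumulative hazard is convex, so $X=G(Y)$ with $Y$ standard exponential and $G\ge0$ concave and non-decreasing. The minimum $\min(X,X')$ is distributed as $G(Y/2)$. Let $Z$ have density $e^{-u}/\sqrt{\pi u}$. By Cauchy–Schwarz,
$$(\mathbb E\sqrt X)^2\le\int_0^\infty u^{1/2}e^{-u}du\int_0^\infty G(u)\,u^{-1/2}e^{-u}du=\frac\pi2\,\mathbb EG(Z).$$

We compare $Z$ with $Y/2$ by the crossing argument of Karlin and Novikoff [15]. Both have mean $1/2$. The logarithm of their density ratio is $u-\frac12\ln u$ plus a constant. So the density difference $\Delta=f_Z-f_{Y/2}$ has the sign pattern $+,-,+$.

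Let $L$ be the affine function that agrees with $G$ at the two crossings. Then $(G-L)\Delta\le0$ and $\int L\Delta=0$. Hence $\mathbb EG(Z)\le\mathbb EG(Y/2)$, and $\kappa\le\pi/2$. An exponential variable conditioned on $[0,a]$ is IFR, and its $\kappa$ tends to $\pi/2$ as $a\to\infty$.

Finally, $G(Y/2)\ge G(Y)/2$ gives $\mathbb EX\le2\,\mathbb E\min(X,X')$. Inserting this into (2) yields (6). ∎

By (6), a single switch is suboptimal for every bounded IFR distribution and every diagram as soon as $N>8n_c$.

### 3.3 The Worst Convex Evacuation Zones

Let origins be uniform on a compact convex set $K\subset\mathbb R^2$ with non-empty interior. Each vehicle travels the Euclidean distance to the nearest of at most $m$ exits in $K$.

Such zones need not be IFR. In the square $[-1,1]^2$ with one central exit, the distance has density $r\,(2\pi-8\arccos(1/r))/4$ for $1\le r\le\sqrt2$. Its right derivative at $r=1$ is $-\infty$, while the survival function is positive and Lipschitz there. The hazard rate therefore falls.

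The next result measures how much this matters. Let $R(k,m)$ be the supremum of $R_k$ over all such zones, and put
$$\psi(\theta)=\ln\big(1+2\tanh(\theta/2)\big)=\ln\frac{3-e^{-\theta}}{1+e^{-\theta}}.$$
The function $\psi$ is increasing and strictly concave. It satisfies $\psi(\theta)=\theta-\theta^2/2+O(\theta^3)$ near zero and tends to $\ln3$ at infinity.

**Proposition 4 (Stages against exits).** *As $m\to\infty$, uniformly in $k\ge2$,*
$$2-R(k,m)=\frac{\psi(\theta)}{\theta}\Big(1+O\Big(\frac{\ln\ln m}{\ln m}\Big)\Big),\qquad\theta=\frac{2\ln m}{5(k-1)}.$$
*The value is attained, up to this error, by thin trapezoids with all exits on one side.*

We need a geometric inequality, a policy and an example. The exponent $2/5$ appears in both the inequality and the example, which is why the bounds meet.

**Lemma 4 (Convexity limits the spread of distances).** *With $N=1$, every such zone satisfies $\mathbb EX\le7m^{2/5}I$.*

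*Proof.* Let $\Lambda$ be the diameter of $K$. Let $W$ be the length of a longest chord perpendicular to a fixed diameter. The area of $K$ is at least $\Lambda W/2$, and a disc of radius $r$ covers at most $2rW$ of it. So $S(r)\ge1-4mr/\Lambda$, which gives
$$2I\ge\frac{\Lambda}{12m}.$$

Let $\ell\le\Lambda$ be the largest trip length, attained at a point $o$. For $r<\ell$, shrink $K$ about $o$ by the factor $(\ell-r)/\Lambda$. The image lies in $K$, and its interior points have trip length greater than $r$. So $S(r)\ge((\ell-r)/\Lambda)^2$, which gives
$$2I\ge\frac{\ell^5}{5\Lambda^4}.$$

The geometric mean of these bounds with weights $4/5$ and $1/5$ yields $2I\ge\ell\,m^{-4/5}/11$. Finally,
$$\mathbb EX=\int_0^\ell S\le\sqrt{2I\ell}\le2\sqrt{11}\,m^{2/5}I.\qquad∎$$

**Lemma 5 (Geometric stages).** *Let $N=1$, $k\ge2$, $0<\varepsilon<1$ and $\vartheta=\ln(2/\varepsilon)/(k-1)$. Every trip-length distribution satisfies*
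$$2I-C_k\ge\frac{\psi(\vartheta)}{\vartheta}\,I-\varepsilon\,\mathbb EX.$$

*Proof.* We use a geometric grid with a random offset, a device familiar from minimum-latency problems [16]. Let $u$ be uniform on $[0,1]$, and put $a_b=2e^{(u+1-b)\vartheta}$ for $b\in\mathbb Z$. Define
$$\tilde U_b=\Big[\,a_b-\frac{a_b-a_{b+1}}2,\ a_b+\frac{a_b-a_{b+1}}2\,\Big].$$
On a logarithmic scale, these intervals have length $\psi(\vartheta)\le\vartheta$ and repeat with period $\vartheta$. Their union $\tilde U$ contains each fixed positive number with probability $\psi(\vartheta)/\vartheta$. Hence $\mathbb E|\tilde U\cap[0,p]|=p\,\psi(\vartheta)/\vartheta$.

Set $P_b=a_b-a_{b+1}$ for $2\le b\le k$, and $P_1=\max(1,P_2)$. This vector is ordered. Add dummy vehicles of length zero to bring the total mass to $\sum_bP_b$. This leaves $I$ unchanged, and removing the dummies afterwards cannot increase $C$.

The window $U_b$ is $\tilde U_b$ shifted left by $a_{k+1}$. The intervals $\tilde U_b$ with $b\le1$ lie in $[1,\infty)$. Those with $b>k$ have total length $a_{k+1}\le\varepsilon$. Therefore
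$$\sigma_P(p)\ge|\tilde U\cap[0,p]|-\varepsilon\qquad(0\le p\le1).$$
Insert this into Lemma 3 and average over $u$. ∎

**Lemma 6 (A wedge that resists staging).** *Let $3\le J<m$ be integers with $\frac25\ln(m/J)>3$, and let $\theta$ be as in Proposition 4. Then*
$$2-R(k,m)\le\Big(1+\frac1J\Big)^2\,\frac{(k-1)\,\psi(\theta)}{\frac25\ln(m/J)-3}.$$

*Proof.* Consider the trapezoid
$$K_h=\{(y,v):J^{1/5}\le y\le m^{1/5},\ 0\le v\le hy\},$$
with exits at $(j^{1/5},0)$ for $J\le j\le m$. Scale the mass so that a strip $dy$ carries $2y\,dy$.

As $h\to0$, trip lengths converge uniformly to the horizontal distance to the nearest exit. By (3), $R_k$ converges as well. It suffices to treat this limiting distribution. Write $\beta=1+1/J$ and $\eta=J^{2/5}$, so that $N=m^{2/5}-\eta$.

*Step 1: the distribution.* By the mean value theorem, the gap between two consecutive exits has length $1/(5\xi^4)$ for some $\xi$ in the gap. Every $y$ in that gap satisfies $\beta^{-1}\le(\xi/y)^4\le\beta$. The mass density is linear in $y$, so the fraction of the gap's mass with trip length above $r$ is $(1-10r\xi^4)_+$. Substituting $\omega=y^2$,
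$$\int_\eta^{m^{2/5}}(1-10\beta r\omega^2)_+\,d\omega\ \le\ S(r)\ \le\ \int_\eta^\infty(1-10r\omega^2/\beta)_+\,d\omega.\tag{8}$$
For $a\ge\eta$,
$$\tfrac23a-\eta\ \le\ \int_\eta^a\Big(1-\frac{\omega^2}{a^2}\Big)d\omega=\tfrac23a-\eta+\frac{\eta^3}{3a^2}\ \le\ \tfrac23(a-\eta).\tag{9}$$

Put $\eta_0=2\eta/3$, and note that $\eta_0\ge1$ because $J\ge3$. The upper bounds in (8) and (9), with $a=\sqrt{\beta/(10r)}$, give
$$x(p)\le\frac{2\beta}{45}\,(p+\eta_0)^{-2}.\tag{10}$$
The lower bounds, with $a=(10\beta r)^{-1/2}$, give
$$I\ge\frac{2}{45\beta}\int_\eta^{m^{2/5}}\Big(1-\frac{3\eta}{2a}\Big)_+^2\frac{da}{a}\ \ge\ \frac{2}{45\beta}\Big(\tfrac25\ln\frac mJ-3\Big).\tag{11}$$
The last step uses $(1-s)_+^2\ge1-2s$.

*Step 2: the largest possible saving.* Take any ordered $P$, and put $\theta_b=\ln\frac{w_b+\eta_0}{w_{b+1}+\eta_0}$. By Fubini's theorem and (10),
$$\int_0^N\sigma_P\,x\,dp=\int_{U_P}\int_s^Nx(p)\,dp\,ds\le\frac{2\beta}{45}\sum_{b=2}^k\int_{U_b}\frac{ds}{s+\eta_0}=\frac{2\beta}{45}\sum_{b=2}^k\psi(\theta_b).$$
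The sum of the $\theta_b$ telescopes:
$$\sum_{b=2}^k\theta_b=\ln\frac{w_2+\eta_0}{\eta_0}\le\tfrac25\ln m=(k-1)\theta.$$
Since $\psi$ is increasing and concave, $\sum_b\psi(\theta_b)\le(k-1)\psi(\theta)$. Combining this with (3) and (11) proves the lemma. ∎

*Proof of Proposition 4.* Lemma 6 with $J=\lceil\ln m\rceil$ gives the upper bound on $2-R(k,m)$.

For the lower bound, apply Lemmas 4 and 5 with $\varepsilon=m^{-2/5}(\ln m)^{-2}$. Every zone then satisfies
$$2-R_k\ge\frac{\psi(\vartheta)}{\vartheta}-\frac{7}{(\ln m)^2}.$$
Here $\vartheta\ge\theta$, and $\vartheta/\theta=1+O(\ln\ln m/\ln m)$ independently of $k$. Monotonicity of $\psi$ gives $\psi(\vartheta)/\vartheta\ge(\theta/\vartheta)\,\psi(\theta)/\theta$.

The function $\psi(\theta)/\theta$ is decreasing and $\theta\le\frac25\ln m$. So $\psi(\theta)/\theta\ge1/\ln m$ for large $m$, and the subtracted term is a relative error of order $1/\ln m$. ∎

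Two consequences follow. For a single switch,
$$R(2,m)=2-\frac{\frac52\ln3+o(1)}{\ln m}.$$
This eventually exceeds the IFR guarantee $1+\pi/4$, so convex zones do not inherit even that weaker property.

For a fixed tolerance $\delta\in(0,1)$, let $\theta_\delta>0$ solve $\psi(\theta)=(1-\delta)\theta$. The least number of stages that guarantees $R_k\le1+\delta$ in all convex zones with $m$ exits is
$$(1+o(1))\,\frac{2\ln m}{5\,\theta_\delta}.$$
Since $\theta_\delta\sim2\delta$ as $\delta\to0$, this is about $(\ln m)/(5\delta)$ for small tolerances. For bounded IFR distributions, $\lceil\pi/(2\delta)\rceil$ stages always suffice.

## 4 Application to a Corridor

Consider a narrow corridor with an exit at one end, so that trip lengths are uniform on $[0,1]$. This distribution is IFR. With $N=1$ we have $x(p)=1-p$, $I=1/6$ and $\kappa=4/3$.

Suppose a mass $w$ is held back for a second stage. By (7), the best distance-threshold policy has ratio $2-3w(1-w)^2$. This is smallest at $w=1/3$, where it equals $14/9$.

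By Proposition 2, the best unrestricted single switch has ratio
$$R_2=2-\max_{0\le w\le1/2}\big[(1-w/2)^3-(1-3w/2)^3\big]=2-\frac{4}{14-3\sqrt3}.$$
The maximum occurs at $w\approx0.349$. The first stage contains all trips shorter than about $0.477$, together with half of those between $0.477$ and $0.826$.

| Policy | Heavy-load delay ratio on a plateau diagram |
|---|---|
| No control | $2$ |
| Best single switch with a distance threshold | $14/9\approx1.556$ |
| Best single switch of any kind | $\approx1.546$ |
| Best $k$ stages | between $1+1/k$ and $1+4/(3k)$ |
| Continuous metering | $1$ |

Mixing trip lengths brings a small gain here, and most of the loss comes from having only two release times. Coming within 10% of the optimum requires at least 10 stages, and 14 are enough.

The Amager scenario of [8] has $N/n_c\approx2.3$. It lies outside the heavy-load range, and we make no claim about its numerical results.

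## 5 Conclusion

For deterministic demand under heavy load, we have determined what a limited number of release times can achieve on a network that stays at capacity. The same ratios are lower bounds for all other diagrams in the model. A single switch adds at least half of the optimal delay. A non-decreasing hazard rate keeps the loss of $k$ stages between $1/k$ and $\pi/(2k)$. Convexity alone gives a weaker guarantee, under which the required number of stages grows with the logarithm of the number of exits.

Three questions remain open. First, with a finite jam accumulation $n_j$, every $k$-stage policy gridlocks once $N\ge kn_j$, so our lower bounds are not tight there. The exact ratio at moderate load on such diagrams is not determined here. Second, the extremal zones of Proposition 4 are very thin, and zones of bounded aspect ratio may admit a better constant. Third, we have not treated demand that fluctuates during the evacuation, where a risk-averse objective may favor different stage sizes.
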